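# Sharp Horizon Dependence and the Markovian Sample Size Barrier in Distributional TD Learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many transitions are needed to estimate the fixed point of linear-categorical temporal difference (TD) learning. Let $H$ be the effective horizon and $\lambda$ the smallest eigenvalue of the feature covariance. In the 1-Wasserstein metric, the bound of Jin, Peng, Yang and Zhang is $\widetilde O(H^4/(\lambda\varepsilon^2))$ in the worst case. Their bound for Markovian data has additional terms of order $\varepsilon^{-1}$, whose removal they leave open. We prove that the minimax sample complexity with a generative model is $\Theta(H^3/(\lambda\varepsilon^2))$ for every support size. We then propose a tapered variance-reduced algorithm that lowers the Markovian terms to order $\varepsilon^{-2/3}$, and we show that no estimator can lower them further. The leading term of this algorithm is instance-dependent in both the Cramér and the 1-Wasserstein metric.

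**Keywords:** distributional policy evaluation, temporal difference learning, Markovian data, variance reduction, minimax lower bounds

## 1 Introduction

Distributional TD learning [3] estimates the law of the discounted return of a policy. In tabular problems this costs no more samples, up to logarithms, than estimating the value function [4, 5]. For large state spaces, Peng et al. [2] proposed *Linear-CTD*, which represents each return distribution on $K+1$ atoms and makes its distribution function affine in the state features.

To our knowledge, the strongest guarantees for this model are those of Jin et al. [1]. Write $H=(1-\gamma)^{-1}$, and let $B$ be their norm $\|\theta^\star\|_{V_1}$ of the target parameter. For $K\ge H$, their variance-reduced algorithm *VrFLCTD* reaches 1-Wasserstein accuracy $\varepsilon$ with

$$\widetilde O\left(\frac{H^2(B^2+1)}{\lambda\varepsilon^2}\right)\tag{1}$$

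independent transitions.

Three questions remain. First, $B$ is of order $H$ unless the target is close to the uniform law on $[0,H]$, so (1) usually scales as $H^4$, against $H^3$ in the tabular case. Second, the instance-optimality result of [1] concerns the Cramér metric only. Third, for a single trajectory, [1, Theorem 4] contains terms of order $\varepsilon^{-1}$. These create a *sample size barrier*, a range of sample sizes in which the asymptotic variance does not govern the bound. We address all three questions.

### 1.1 Contributions

All results hold for every $K\ge1$.

- We show that averaged Linear-CTD with step size $1/4$ needs
$$O\left(\frac{H^2(B+1)}{\lambda\varepsilon^2}\right)\subseteq O\left(\frac{H^3}{\lambda\varepsilon^2}\right)$$
independent transitions. This improves (1) by a factor of order $B+1$ and removes its logarithms. A lower bound matches the second expression up to a universal constant.
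- We propose a tapered variance-reduced algorithm for both observation models. In the Cramér metric, its leading term is the asymptotic risk with constant $1+\delta$. In the 1-Wasserstein metric, the constant is at most $(1+\delta)\pi/2$.
- We determine the order of the Markovian barrier. Our algorithm replaces the $\varepsilon^{-1}$ terms by $\tau(\mathsf R/\varepsilon^2)^{1/3}$, where $\tau$ is the mixing time and $\mathsf R$ measures the Bellman residual. This term is necessary for every estimator, even when the asymptotic variance is zero.

### 1.2 Organization

Section 2 sets up the problem and discusses earlier work. Section 3 gives the minimax rate with a generative model. Section 4 presents the new algorithm and the Markovian lower bound, and Section 5 concludes. The proofs are in the appendices.

## 2 Backgrounds

We use the model of [1], written in terms of distribution functions.

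### 2.1 Notation

Fix $\gamma\in(0,1)$ and $K\ge1$. Put $\iota=H/K$ and $x_k=k\iota$ for $0\le k\le K$. On $\mathbb R^K$ and $\mathbb R^{K\times d}$, the inner product $\langle\cdot,\cdot\rangle$ is $\iota$ times the entrywise one, and $\|\cdot\|$ is its norm. The Euclidean norm is $\|\cdot\|_2$. Total variation distance, denoted $\mathrm{TV}$, takes values in $[0,1]$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants, and $\widetilde O$ also hides logarithms.

### 2.2 Preliminaries

**Observation model.** A fixed policy induces a kernel $P$ on a Polish state space, with stationary law $\mu$. A transition $\xi=(s,r,s')$ consists of a state $s\sim\mu$, followed by a reward $r\in[0,1]$ and a next state $s'$. In the *generative model setting*, the observed transitions $\xi_t$ are independent. In the *Markovian setting*, $\xi_t=(s_t,r_t,s_{t+1})$ along one stationary trajectory.

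**Linear-categorical parameterization.** The features $\phi(s)\in\mathbb R^d$ satisfy $\|\phi(s)\|_2\le1$ and $\mathbb E_\mu[\phi\phi^\top]\succeq\lambda I$, where $\lambda\in(0,1]$. We identify a signed measure of mass one on the grid with the vector of its distribution function at $x_0,\dots,x_{K-1}$. The uniform law corresponds to $u_k=(k+1)/(K+1)$. For $\theta\in\mathbb R^{K\times d}$, the measure $\eta_\theta(s)$ corresponds to $u+\theta\phi(s)$. Define

$$\|\theta\|_\mu^2=\mathbb E_{s\sim\mu}\|\theta\phi(s)\|^2,\qquad \|\theta\|_W^2=\mathbb E_{s\sim\mu}\Big(\iota\sum_k|(\theta\phi(s))_k|\Big)^2 .$$

The weighted Cramér and 1-Wasserstein distances of [1] are $\ell_{2,\mu}(\eta_\theta,\eta_{\theta'})=\|\theta-\theta'\|_\mu$ and $W_{1,\mu}(\eta_\theta,\eta_{\theta'})=\|\theta-\theta'\|_W$. We have

$$\sqrt\lambda\,\|\theta\|\le\|\theta\|_\mu\le\|\theta\|,\qquad \|\theta\|_W\le\sqrt H\,\|\theta\|_\mu .\tag{2}$$

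**The linear system.** The categorical backup with reward $r$ moves each atom $x_j$ to $r+\gamma x_j$. It then splits the mass between the neighbouring grid points so as to preserve the mean. On distribution functions this is an affine map, which we write as $u+f\mapsto u+Y(r)f+\beta(r)$. Set

$$D_\xi\theta=\theta\phi(s)-Y(r)\theta\phi(s'),\qquad A_\xi\theta=(D_\xi\theta)\phi(s)^\top,\qquad b_\xi=\beta(r)\phi(s)^\top .$$

Let $A=\mathbb EA_\xi$ and $b=\mathbb Eb_\xi$. The target $\theta^\star$ is the unique solution of $A\theta=b$, which is the transpose of the system in [1, Proposition 2]. We write

$$e_\xi=A_\xi\theta^\star-b_\xi,\qquad B=\sqrt H\,\|\theta^\star\|_\mu=\|\theta^\star\|_{V_1}.$$

Finally, $\varepsilon_{\rm app}$ is the $\ell_{2,\mu}$ distance from $\eta_{\theta^\star}$ to the categorical fixed point without function approximation.

### 2.3 Related Works

**Distributional TD learning.** The closest works are [1, 2], which supply the model and the Linear-CTD update. Recent analyses of trajectory data [6, 7] concern tabular problems.

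**TD learning with linear features.** Averaged scalar TD learning with problem-independent step sizes is studied in [8, 9, 10]. The link between the TD matrix and a Dirichlet form is developed in [11, 12], and Mustafin et al. [13] use it to control the second moment of the update. Inequality (3) below is a categorical version of their argument. The averaging identity in our analysis is that of Polyak and Juditsky [14].

**Variance reduction and Markovian data.** Our epochs follow SVRG [15] and its TD versions [1, 17]. Rapidly growing batches were used to obtain a sharp constant in [16], and skipping observations is a standard way to reduce dependence [8, 20]. Instance-dependent Markovian bounds for scalar problems appear in [17, 18, 19].

Tapering comes from time series analysis. When a spectral density has a double zero at the origin, a weighted mean can have variance of order $n^{-3}$ [21]. We bring this effect into TD learning and show that an estimator cannot do better by observing the states.

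**Comparison of theoretical results.** Table 1 lists the sample complexities. The quantities $\mathsf V$ and $\mathsf R\le\mathsf V_0$ are defined in Section 4.1.

*Table 1. The results of [1] assume $K\ge H$, and the Markovian one assumes a finite state space.*

| Result | Setting and metric | Sample complexity |
|---|---|---|
| [1, Proposition 4] | generative, $W_1$ | $\widetilde O\big(H^2(B^2+1)/(\lambda\varepsilon^2)\big)$ |
| Theorem 2 | generative, $W_1$ | $O\big(H^2(B+1)/(\lambda\varepsilon^2)\big)$, with $B\le2H$ |
| Theorem 1 | generative, $W_1$ | $\Omega\big(H^3/(\lambda\varepsilon^2)\big)$ in the worst case |
| [1, Theorem 4] | Markovian, Cramér | $\widetilde O\big(\mathsf V/\varepsilon^2+(\tau\sqrt{\mathsf V_0}+H\varepsilon_{\rm app}\sqrt{\tau/\lambda})/\varepsilon+\tau H^2/\lambda\big)$ |
| Corollary 1 | Markovian, Cramér | $(1+\delta)\mathsf V/\varepsilon^2+O_\delta\big(\tau(\mathsf R/\varepsilon^2)^{1/3}\big)+\widetilde O_\delta(\tau H^2/\lambda)$ |
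| Theorem 4 | Markovian, Cramér | $\Omega\big(\tau(\mathsf R/\varepsilon^2)^{1/3}\big)$ over instances with $\mathsf V=0$ |

## 3 Minimax Analysis of Linear-CTD

This section concerns the generative model setting.

### 3.1 Lower Bound

**Theorem 1.** Let $\gamma\in(0,1)$, $K\ge1$, $\lambda\in(0,1]$ and $n\ge H/\lambda$. There are two instances, with two states and the same one-dimensional feature map, such that every estimator $\widehat\eta$ based on $n$ transitions satisfies, on one of them,

$$\mathbb E\,W_{1,\mu}^2(\widehat\eta,\eta_{\theta^\star})\gtrsim\frac{H^3}{\lambda n}.$$

The proof, in Appendix B.1, uses only the mean of $\eta_{\theta^\star}$.

### 3.2 Upper Bound

The upper bound rests on the quadratic form $\mathcal E(\theta)=\langle\theta,A\theta\rangle$.

**Proposition 1.** For all $\theta,v\in\mathbb R^{K\times d}$,

$$\mathbb E\|D_\xi\theta\|^2+\frac{\|\theta\|_\mu^2}{H}\le2\mathcal E(\theta)\le4\|\theta\|_\mu^2,\tag{3}$$

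$$\|A^{-1}v\|_\mu\le\frac{2H}{\sqrt\lambda}\|v\|.\tag{4}$$

Moreover,

$$\mathcal E(\theta^\star)\le\frac BH,\qquad B\le2H,\qquad \mathbb E\|e_\xi\|^2\le\frac{4B+2}{H}\le10.\tag{5}$$

In our normalization, the noise bound of [1, Lemma 4] is of order $(B^2+1)/H$. It becomes linear in $B$ because we use the equation $A\theta^\star=b$.

**Theorem 2.** Run Linear-CTD from $\theta_0=0$ with step size $1/4$:

$$\theta_{t+1}=\theta_t-\tfrac14(A_{\xi_t}\theta_t-b_{\xi_t}).$$

Let $\bar\theta_n=n^{-1}\sum_{t<n}\theta_t$. For every $K\ge1$ and $n\ge1$,

$$\mathbb E\|\bar\theta_n-\theta^\star\|_W^2\le H\,\mathbb E\|\bar\theta_n-\theta^\star\|_\mu^2\le\frac{624H^2(5B+2)}{\lambda n}\lesssim\frac{H^3}{\lambda n}.$$

Both statements are proved in Appendix B.2. The algorithm needs neither variance reduction nor knowledge of $\lambda$.

By Theorems 1 and 2, the minimax sample complexity is $\Theta(H^3/(\lambda\varepsilon^2))$ for all $\varepsilon\le cH$, where $c>0$ is universal. Since $W_1$ dominates the difference of means, the same rate is minimax for estimating the mean of $\eta_{\theta^\star}$. The two tasks therefore have the same worst-case cost up to constants.

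## 4 Tapered Variance Reduced Linear-Categorical TD Learning

We now turn to instance-dependent bounds and treat both observation models together.

### 4.1 Instance-dependent Quantities

**Assumption 1** (Markovian setting). There is an integer $\tau\ge1$ such that $\mathrm{TV}(P^\tau(s,\cdot),P^\tau(\tilde s,\cdot))\le1/4$ for all $s,\tilde s$.

On a finite state space, the condition $\|P^t(s,\cdot)-\mu\|_\infty\le C_P\varrho^t$ of [1] implies this with $\tau=\lceil\log(4C_P/\min_s\mu(s))/\log(1/\varrho)\rceil$. The analysis in [1] also uses lags that grow with $\log(1/\min_s\mu(s))$.

Let $G(\xi)=A^{-1}e_\xi$. Let $Z$ be the centered Gaussian matrix whose covariance is the limiting covariance of $n^{-1/2}\sum_{t<n}G(\xi_t)$, and let $\sigma_k(s)$ be the standard deviation of $(Z\phi(s))_k$. Define

$$\mathsf V=\mathbb E\|Z\|_\mu^2,\qquad \mathsf W=\mathbb E_{s\sim\mu}\Big(\iota\sum_k\sigma_k(s)\Big)^2,$$

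$$\mathsf V_0=\mathbb E\|G(\xi)\|_\mu^2,\qquad \mathsf R=\mathbb E\big\|\mathbb E[G(\xi)\mid s]\big\|_\mu^2 .$$

**In the generative model setting we instead put $\mathsf R=0$ and $\tau=1$.**

The constant $\mathsf V$ is the leading trace term in [1, Theorems 3 and 4]. With a generative model, it is the local asymptotic minimax Cramér risk in the finite model of [1, Theorem 1]. The corresponding asymptotic Wasserstein risk is $\mathbb E\|Z\|_W^2$. The inequalities of Jensen and Minkowski give

$$\tfrac2\pi\mathsf W\le\mathbb E\|Z\|_W^2\le\mathsf W .$$

Comparing the $\ell_1$ and $\ell_2$ norms on $\mathbb R^K$ shows that $\chi:=H\mathsf V/\mathsf W$ lies in $[1,K]$. We set $\chi=1$ if $\mathsf V=0$. Converting a Cramér bound through (2), as in [1], loses this factor. For example, if $\phi\equiv1$ and the rewards lie in $[0,1/K]$, then only the coordinate $k=0$ fluctuates, and $\mathsf W=H\mathsf V/K$.

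### 4.2 The Algorithm and Its Convergence

Along a trajectory, $G(\xi_t)$ is a martingale difference plus a telescoping term $h(s_t)-h(s_{t+1})$. An equally weighted average leaves boundary terms of size $1/n$, which give rise to the $\varepsilon^{-1}$ terms in [1]. We let the weights rise and fall gradually, so that the boundary terms are themselves averaged.

For integers $1\le m\le l$, let $w^{l,m}$ be the probability mass function of the sum of two independent uniform variables on $\{0,\dots,l-1\}$ and $\{0,\dots,m-1\}$. Its graph is a trapezoid.

**Algorithm 1 (Tapered Linear-CTD).** The inputs are $\lambda$, $\tau$, positive integers $T,l,J$, and $\delta\in(0,1/2]$. Put $q=\tau\lceil3\log_4T\rceil$ in the Markovian setting and $q=0$ otherwise. Start from $\widehat\theta_0=0$. For $j=1,\dots,J$:

1. Let $l_j=\tau T+\lceil\delta^{J-j}l\rceil$ and $m_j=\lceil\delta l_j\rceil$. Skip $q$ transitions. Number the next $l_j+m_j-1$ transitions from zero and compute
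$$v=\sum_tw_t^{l_j,m_j}\big(A_{\xi_t}\widehat\theta_{j-1}-b_{\xi_t}\big).$$
2. Set $z_0=0$. For $t=0,\dots,T-1$, skip $q$ transitions, observe one transition $\xi$, and set $z_{t+1}=z_t-\frac14(A_\xi z_t-v)$. Let $\bar z=T^{-1}\sum_{t<T}z_t$.
3. Put $z=\bar z$ if $\|\bar z\|\le4H\|v\|/\lambda$, and $z=0$ otherwise. Set $\widehat\theta_j=\widehat\theta_{j-1}-z$.

The algorithm makes one pass over the data and stores $O(dK)$ numbers.

**Theorem 3.** Suppose that $\kappa:=800H/\sqrt{\delta^3\lambda T}\le1$, and put

$$\mathsf{Rem}=\kappa\sqrt{\frac{\mathsf V}{l}}+32\sqrt{\frac{\tau^3\mathsf R}{\delta l^3}}+2^{1-J}\sqrt H .$$

In either setting, Algorithm 1 uses at most $(1+4\delta)l+4J(\tau+q)T$ transitions, including the skipped ones. Its output satisfies

$$\mathbb E^{1/2}\|\widehat\theta_J-\theta^\star\|_\mu^2\le\sqrt{\mathsf V/l}+\mathsf{Rem},$$

$$\mathbb E^{1/2}\|\widehat\theta_J-\theta^\star\|_W^2\le\sqrt{\mathsf W/l}+\sqrt H\,\mathsf{Rem}.$$

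**Corollary 1.** Let $\delta\in(0,1)$ and $\varepsilon\in(0,H]$, and let $C_\delta$ denote a constant depending only on $\delta$. With suitable inputs, Algorithm 1 has root mean square Cramér error at most $\varepsilon$ after

$$(1+\delta)\frac{\mathsf V}{\varepsilon^2}+C_\delta\left[\tau\Big(\frac{\mathsf R}{\varepsilon^2}\Big)^{1/3}+\frac{\tau H^2}{\lambda}\log\frac{2H}{\lambda}\log\frac{2H}{\varepsilon}\right]\tag{6}$$

transitions. For root mean square 1-Wasserstein error at most $\varepsilon$, each of the following is sufficient:

$$(1+\delta)\frac{\mathsf W}{\varepsilon^2}+C_\delta\left[\tau\Big(\frac{H\mathsf R}{\varepsilon^2}\Big)^{1/3}+\frac{\chi\tau H^2}{\lambda}\log\frac{2\chi H}{\lambda}\log\frac{2H}{\varepsilon}\right],\tag{7}$$

$$O\left(\frac{H^3\big(1+\tau\min\{1,\varepsilon_{\rm app}^2\}\big)}{\lambda\varepsilon^2}+\frac{\tau H^2}{\lambda}\log\frac{2H}{\lambda}\log\frac{2H}{\varepsilon}\right).\tag{8}$$

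In the generative model setting, the first logarithm in each bound can be omitted.

The proofs are in Appendix C. We compare (6) with [1, Theorem 4] term by term:

- The leading constant becomes $1+\delta$.
- Since $\mathsf R\le\mathsf V_0$, the barrier term is at most $\tau+\tau\sqrt{\mathsf V_0}/\varepsilon$. It has smaller order as $\varepsilon\to0$, and it vanishes when $\varepsilon_{\rm app}=0$.
- The last term has an extra factor $\log(2H/\lambda)$, but it does not involve $\min_s\mu(s)$.

### 4.3 The Sample Size Barrier in the Markovian Setting

With a generative model, (6) consists of $\mathsf V/\varepsilon^2$ and a term logarithmic in $1/\varepsilon$. The next theorem rules out a bound of that form for a trajectory.

**Theorem 4.** For every $\gamma\in(0,1)$ and $K\ge1$ there is $R_0>0$ with the following property. Let $0<R\le R_0$ and $n\ge\tau\ge440$. There is a family of instances with $\phi\equiv1$, each satisfying Assumption 1, $\mathsf V=0$ and $\mathsf R\le R$, for which

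$$\inf_{\widehat\eta}\ \sup\ \mathbb E\,\ell_{2,\mu}^2(\widehat\eta,\eta_{\theta^\star})\gtrsim\frac{\tau^3R}{n^3}.$$

The supremum is over the family, and the infimum is over all estimators that observe the states and rewards of $n$ consecutive transitions. The instances share one known transition kernel, with a uniform stationary law on at most $n^6$ states.

The proof is in Appendix D. It follows that the middle term of (6) has the optimal dependence on each of $\varepsilon$, $\tau$ and $\mathsf R$. Because the number of states is polynomial in $n$, allowing powers of $\log(1/\min_s\mu(s))$ would not improve the exponent $2/3$.

## 5 Concluding Remarks

We have determined the minimax sample complexity of the linear-categorical TD fixed point with a generative model. For trajectory data, we have shown that the sample size barrier has order exactly $\varepsilon^{-2/3}$. Several points remain open.

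- Our guarantees are in mean square, and Algorithm 1 needs bounds on $\lambda$ and $\tau$. High-probability and tuning-free versions would be useful.
- The last term of (7) contains $\chi$, which can be as large as $K$. We do not know whether this factor is necessary.
- The constant in Theorem 4 is universal, but the range $R\le R_0$ depends on $\gamma$ and $K$.

## Appendix A Technical Lemmas

The first inequality of Lemma 1 is known from [2]. We prove it together with the bound on $\beta$, which holds without the condition $K\ge H$.

**Lemma 1.** The maps $Y$ and $\beta$ are piecewise affine on $[0,1]$, and

$$\|Y(r)f\|^2\le\gamma\|f\|^2,\quad \|\beta(r)\|^2\le\frac1H,\quad \mathbf 1^\top Y(r)=\gamma\mathbf 1^\top,\quad \iota\mathbf 1^\top\beta(r)=\frac12-r .$$

*Proof.* Let $y_j=(r+\gamma x_j)/\iota=j+(rK-j)/H\in[0,K]$, and let $c_k(y)$ be the length of $[k,k+1]\cap[y,\infty)$. The backup sends a fraction $c_k(y_j)$ of the mass at $x_j$ into $[0,x_k]$. This is piecewise affine in $r$.

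By summation by parts, $Y_{kj}=c_k(y_j)-c_k(y_{j+1})$, which is the length of $[k,k+1]\cap[y_j,y_{j+1}]$. Thus $Y$ is nonnegative, its row sums are at most $1$, and its column sums equal $\gamma$. Cauchy–Schwarz in each row gives the first inequality.

Next, $(K+1)\beta_k=\sum_{j=0}^K(c_k(y_j)-c_k(j))$, and $|y_j-j|\le a:=K/H$. The function $c_k$ is nonincreasing, and

$$\sum_{j\in\mathbb Z}\big(c_k(j-a)-c_k(j)\big)=\sum_{j\in\mathbb Z}\big(c_k(j)-c_k(j+a)\big)=a .$$

Hence $|\beta_k|\le a/(K+1)\le1/H$, and $\|\beta\|^2\le1/H$.

Finally, a measure with distribution function $F$ has mean $H-\iota\mathbf 1^\top F$. The backup changes the mean of the uniform law from $H/2$ to $r+\gamma H/2$, which gives the last identity. ∎

**Lemma 2.** Consider the Markovian setting. Let $f(\xi)$ be centered and square integrable, with values in a Euclidean space, and let $g(s)=\mathbb E[f(\xi)\mid s]$. Then $\sum_{k\ge0}\|P^kg\|_{L^2}\le4\tau\|g\|_{L^2}$. For deterministic real weights $a_t$,

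$$\Big\|\sum_ta_tg(s_t)\Big\|_{L^2}^2\le8\tau\|g\|_{L^2}^2\sum_ta_t^2,\tag{9}$$

$$\Big\|\sum_ta_tf(\xi_t)\Big\|_{L^2}^2\le\big(2\|f\|_{L^2}^2+16\tau\|g\|_{L^2}^2\big)\sum_ta_t^2\le18\tau\|f\|_{L^2}^2\sum_ta_t^2.\tag{10}$$

*Proof.* By submultiplicativity, $\mathrm{TV}(P^k(s,\cdot),\mu)\le4^{-\lfloor k/\tau\rfloor}$. Since $g$ is centered, Cauchy–Schwarz for the measure $|P^k(s,\cdot)-\mu|$ gives

$$|P^kg(s)|^2\le2\cdot4^{-\lfloor k/\tau\rfloor}\big(P^k|g|^2(s)+\mathbb E_\mu|g|^2\big).$$

Integrating yields $\|P^kg\|_{L^2}\le2^{1-\lfloor k/\tau\rfloor}\|g\|_{L^2}$, and summing proves the first claim.

For (9), expand the square. Bound the $(t,t')$ term by $\frac12(a_t^2+a_{t'}^2)\|g\|_{L^2}\|P^{|t-t'|}g\|_{L^2}$ and use the first claim. For (10), write $f(\xi_t)$ as $g(s_t)$ plus the martingale difference $f(\xi_t)-g(s_t)$. Each has $L^2$ norm at most $\|f\|_{L^2}$. ∎

**Lemma 3** (Le Cam; see [22]). Let $\mathbb P_0,\mathbb P_1$ be data laws with $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$, whose targets are at distance $\Delta$ in a metric. Every estimator has mean squared error at least $\Delta^2/8$ under one of them.

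*Proof.* The two squared errors sum to at least $\Delta^2/2$. Integrate against $\min(\mathbb P_0,\mathbb P_1)$, which has mass at least $1/2$. ∎

## Appendix B Proofs in Section 3

### B.1 Proof of the Lower Bound

The mean of $\eta_{\theta^\star}(s)$ is $H/2+\psi^\top\phi(s)$, where $\psi^\top=-\iota\mathbf 1^\top\theta^\star$. Multiply $A\theta^\star=b$ by $-\iota\mathbf 1^\top$. Lemma 1 gives

$$\mathbb E\big[\phi(s)(\phi(s)-\gamma\phi(s'))^\top\big]\psi=\mathbb E\big[\phi(s)(r-\tfrac12)\big].\tag{11}$$

Take states $\{0,1\}$ and reward $r\equiv1$. From either state, the next state is $1$ with probability $p\le\lambda/(8H)$. Put $\phi(0)=a:=\sqrt\lambda$ and $\phi(1)=-1$. Then $\mathbb E\phi^2\ge\lambda$ and $\bar\phi:=\mathbb E\phi=a-p(1+a)\in[3a/4,a]$. By (11), the mean at state $0$ is

$$M(p)=\frac H2+\frac{a}{2Q(p)},\qquad Q(p)=\frac{\bar\phi}{H}+\frac{p(1-p)(1+a)^2}{\bar\phi}.$$

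On this range of $p$ we have $0<Q\le2a/H$ and

$$Q'(p)\ge-(1+a)+\frac{3(1+a)^2}{4a}=\frac{(1+a)(3-a)}{4a}\ge\frac3{4a}.$$

Therefore $-M'(p)\ge3H^2/(32\lambda)$.

Choose $p_0=\lambda/(16H)$ and $p_1=p_0+\frac14\sqrt{p_0/n}$. Since $n\ge H/\lambda$, we have $p_1\le2p_0$, and so

$$|M(p_1)-M(p_0)|^2\gtrsim\frac{H^3}{\lambda n}.$$

The data consist of $2n$ independent Bernoulli variables. Their Kullback–Leibler divergence is at most $2n(p_1-p_0)^2/(p_0(1-p_0))\le1/2$, so Pinsker's inequality gives $\mathrm{TV}\le1/2$. Under both instances $\mu(0)\ge1/2$, and $W_1$ dominates the difference of means. Applying Lemma 3 to the mean of $\widehat\eta(0)$ proves Theorem 1. ∎

### B.2 Proof of the Upper Bound

**Proof of Proposition 1.** Put $x=\theta\phi(s)$ and $y=Y(r)\theta\phi(s')$. Then

$$2\mathcal E(\theta)=2\mathbb E\langle x,x-y\rangle=\mathbb E\|x-y\|^2+\mathbb E\|x\|^2-\mathbb E\|y\|^2 .$$

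Stationarity and Lemma 1 give $\mathbb E\|y\|^2\le\gamma\|\theta\|_\mu^2$. This proves the first inequality in (3), and Cauchy–Schwarz proves the second.

By (2) and (3), $\|\theta\|_\mu^2\le2H\langle\theta,A\theta\rangle\le2H\lambda^{-1/2}\|\theta\|_\mu\|A\theta\|$, which is (4).

At the solution, Lemma 1 gives

$$\mathcal E(\theta^\star)=\langle\theta^\star,b\rangle=\mathbb E\langle\theta^\star\phi(s),\beta(r)\rangle\le\frac{\|\theta^\star\|_\mu}{\sqrt H}=\frac BH .$$

Now (3) yields $B^2/H^2\le2B/H$ and $\mathbb E\|D_\xi\theta^\star\|^2\le2B/H$. Since $\|e_\xi\|\le\|D_\xi\theta^\star\|+\|\beta(r)\|$, (5) follows. ∎

The next lemma covers both Linear-CTD and the inner loop of Algorithm 1.

**Lemma 4.** Let $\xi_t$ be independent transitions, and let $v(\xi)$ be square integrable. Put

$$z^\star=A^{-1}\mathbb Ev(\xi),\qquad S=\mathcal E(z^\star)+\mathbb E\|A_\xi z^\star-v(\xi)\|^2 .$$

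If $z_0=0$ and $z_{t+1}=z_t-\frac14(A_{\xi_t}z_t-v(\xi_t))$, then for every $T\ge1$,

$$\mathbb E\Big\|\frac1T\sum_{t<T}z_t-z^\star\Big\|_\mu^2\le\frac{624H^2S}{\lambda T}.$$

*Proof.* Write $\Delta_t=z_t-z^\star$, $\bar\Delta=T^{-1}\sum_{t<T}\Delta_t$ and $\zeta_t=A_{\xi_t}z_t-v(\xi_t)$. Let $\mathbb E_t$ condition on $\xi_0,\dots,\xi_{t-1}$. Since $\|A_\xi\theta\|\le\|D_\xi\theta\|$, (3) gives

$$\mathbb E_t\zeta_t=A\Delta_t,\qquad \mathbb E_t\|\zeta_t\|^2\le4\mathcal E(\Delta_t)+2S .$$

Consequently,

$$\mathbb E_t\|\Delta_{t+1}\|^2\le\|\Delta_t\|^2-\tfrac14\mathcal E(\Delta_t)+\tfrac18S.\tag{12}$$

Let $n_0=2H/\lambda$. By (2) and (3), $\|\theta\|^2\le n_0\mathcal E(\theta)$ for every $\theta$. Hence $\|\Delta_0\|^2\le n_0S$, and induction in (12) shows that $\mathbb E\|\Delta_t\|^2\le n_0S$ for all $t$. Summing (12) gives

$$\frac1T\sum_{t<T}\mathbb E\,\mathcal E(\Delta_t)\le\Big(\frac{4n_0}{T}+\frac12\Big)S.\tag{13}$$

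If $T\le n_0$, then convexity, (3) and (13) give $\mathbb E\|\bar\Delta\|_\mu^2\le9Hn_0S/T=18H^2S/(\lambda T)$.

If $T>n_0$, use the identity

$$A\bar\Delta=\frac4T(\Delta_0-\Delta_T)-\frac1T\sum_{t<T}(\zeta_t-A\Delta_t).$$

The first term has $L^2$ norm at most $8\sqrt{n_0S}/T\le8\sqrt{S/T}$. The second is an average of martingale differences, so by (13) its $L^2$ norm is at most $\sqrt{20S/T}$. Apply (4) and note that $4(8+\sqrt{20})^2<624$. ∎

**Proof of Theorem 2.** Apply Lemma 4 with $v(\xi)=b_\xi$. By (5), $S\le(5B+2)/H$ and $B\le2H$. Then use (2). ∎

## Appendix C Proof for Tapered Linear-CTD

In this appendix, $|X|_*=\mathbb E^{1/2}\|X\|_\mu^2$ for a random matrix $X$.

### C.1 Preliminary Analysis

**Lemma 5.** There are stationary martingale differences $M_t$, each with the covariance of $Z$, such that for $w=w^{l,m}$,

$$\Big|\sum_tw_tM_t\Big|_*^2\le\frac{\mathsf V}{l},\qquad \mathbb E\Big\|\sum_tw_tM_t\Big\|_W^2\le\frac{\mathsf W}{l},$$

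$$\Big|\sum_tw_t\big(G(\xi_t)-M_t\big)\Big|_*^2\le\frac{256\,\tau^3\mathsf R}{l^2m}.$$

*Proof.* In the generative model setting, take $M_t=G(\xi_t)$. In the Markovian setting, let $g(s)=\mathbb E[G(\xi)\mid s]$ and $h=\sum_{k\ge0}P^kg$. By Lemma 2, $h$ is centered, $h-Ph=g$, and $|h(s)|_*\le4\tau\sqrt{\mathsf R}$. Thus

$$M_t=G(\xi_t)+h(s_{t+1})-h(s_t)$$

is a stationary martingale difference sequence. The partial sums of $M_t-G(\xi_t)$ are bounded in $L^2$. So the limiting covariance defining $Z$ exists and equals the covariance of $M_t$.

Since $0\le w_t\le1/l$ and $\sum_tw_t=1$, we have $\sum_tw_t^2\le1/l$. Orthogonality gives the first bound. It also shows that, for each fixed $s$, coordinate $k$ of $\sum_tw_tM_t\phi(s)$ has $L^2$ norm at most $\sigma_k(s)/\sqrt l$. Minkowski's inequality over $k$, followed by squaring and integrating over $s$, gives the second bound.

The third bound is trivial with a generative model. In the Markovian setting, summation by parts gives

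$$\sum_tw_t\big(G(\xi_t)-M_t\big)=\sum_t(w_t-w_{t-1})h(s_t).$$

Here $w_t-w_{t-1}$ equals $1/(lm)$ for $0\le t<m$, equals $-1/(lm)$ for $l\le t<l+m$, and vanishes otherwise. By (9), the second moment is at most $8\tau\cdot16\tau^2\mathsf R\cdot2/(l^2m)$. ∎

Let $N_j=\sum_tw_tG(\xi_t)$, where the sum is over the batch in step 1 of epoch $j$. Put

$$U_j=\widehat\theta_j-\theta^\star+N_j,\qquad \rho=\frac{100H}{\sqrt{\lambda T}}=\frac{\kappa\delta^{3/2}}8 .$$

The condition $\kappa\le1$ implies $\rho\le1/8$ and $\lambda T\ge1$.

**Lemma 6.** For each epoch, $|U_j|_*\le3\rho\,|\widehat\theta_{j-1}-\theta^\star|_*+\rho\,|N_j|_*$.

*Proof.* Write $\Delta=\widehat\theta_{j-1}-\theta^\star$, $X=A^{-1}\sum_tw_t(A_{\xi_t}-A)\Delta$ and $z^\star=A^{-1}v$. Then

$$z^\star=\Delta+X+N_j,\qquad U_j=-X-(z-z^\star).\tag{14}$$

Given everything observed before a skip of $q$ transitions, the law of the later data is within $T^{-3}$ of the stationary law in total variation. With a generative model the two laws coincide.

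*The batch.* Condition on the previous epochs, which fixes $\Delta$. By (3), $\mathbb E\|(A_\xi-A)\Delta\|^2\le4\|\Delta\|_\mu^2$. For a stationary batch, (10), or independence in the generative case, gives

$$\mathbb E\|AX\|^2\le\frac{72\tau}{l_j}\|\Delta\|_\mu^2\le\frac{72}{T}\|\Delta\|_\mu^2 .$$

Each $A_\xi$ has operator norm at most $2$, so $\|AX\|^2\le16\|\Delta\|_\mu^2/\lambda$ for every batch. Passing to the actual conditional law therefore adds at most $16\|\Delta\|_\mu^2/(\lambda T^3)\le16\|\Delta\|_\mu^2/T$. By (4),

$$|X|_*^2\le\frac{352H^2}{\lambda T}|\Delta|_*^2\le\rho^2|\Delta|_*^2.\tag{15}$$

*The inner loop.* Condition also on the batch, which fixes $v$. Let $a=2H\|v\|/\lambda$. By (2) and (4), $\|z^\star\|_\mu\le\sqrt\lambda\,a$ and $\|z^\star\|\le a$. If step 3 rejects $\bar z$, then $\|\bar z\|>2a$, and hence

$$\|\bar z-z^\star\|_\mu\ge\sqrt\lambda\,a\ge\|z^\star\|_\mu .$$

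So step 3 never increases the error. Also $\|v\|=\|Az^\star\|\le2\|z^\star\|_\mu$ by (3), and therefore in every case

$$\|z-z^\star\|_\mu\le3a\le\frac{12H}{\lambda}\|z^\star\|_\mu .$$

For independent transitions, Lemma 4 applies with $v(\xi)\equiv v$, and (3) gives $S\le3\mathcal E(z^\star)\le6\|z^\star\|_\mu^2$. The $T$ retained transitions are jointly within $T\cdot T^{-3}$ of independent ones in total variation. Thus

$$|z-z^\star|_*^2\le\Big(\frac{3744H^2}{\lambda T}+\frac{144H^2}{\lambda^2T^2}\Big)|z^\star|_*^2\le\rho^2|z^\star|_*^2.\tag{16}$$

Combining (14)–(16) gives $|U_j|_*\le(2\rho+\rho^2)|\Delta|_*+\rho|N_j|_*$. ∎

### C.2 Proof of Theorem 3

Put

$$\nu=\sqrt{\mathsf V/l}+16\sqrt{\tau^3\mathsf R/(\delta l^3)},\qquad \nu_j=\delta^{-3(J-j)/2}\nu .$$

The batches occupy deterministic time intervals, so each is stationary unconditionally. Since $l_j\ge\delta^{J-j}l$ and $m_j\ge\delta l_j$, Lemma 5 gives $|N_j|_*\le\nu_j$.

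Set $N_0=0$ and $U_0=-\theta^\star$. Then $|U_0|_*\le2\sqrt H$ by (5). Lemma 6 and the identity $\rho\nu_{j-1}=\kappa\nu_j/8$ give

$$|U_j|_*\le3\rho\big(|U_{j-1}|_*+\nu_{j-1}\big)+\rho\nu_j\le3\rho|U_{j-1}|_*+\tfrac12\kappa\nu_j .$$

Because $3\rho\le1/2$ and $3\rho\nu_{j-1}\le\nu_j/2$, induction yields

$$|U_j|_*\le2^{1-j}\sqrt H+\kappa\nu_j .$$

Now apply Lemma 5 to the last batch. It shows that $\widehat\theta_J-\theta^\star=U_J-N_J$ equals $-\sum_tw_tM_t$ plus a term whose $|\cdot|_*$ norm is at most $\mathsf{Rem}$. Both error bounds follow from Lemma 5 and (2).

Epoch $j$ uses at most $q+(1+\delta)l_j+(q+1)T$ transitions. Summing over $j$ and using $(1+\delta)/(1-\delta)\le1+4\delta$ gives the stated total. ∎

### C.3 Proof of Corollary 1

Assume first that $\delta\le1/4$. Take $J=\lceil\log_2(2H/(\delta\varepsilon))\rceil$ and the smallest $T$ with $\kappa\le\delta$. Take the smallest $l\ge1$ such that

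$$\sqrt{\mathsf V/l}\le(1-3\delta)\varepsilon,\qquad 32\sqrt{\tau^3\mathsf R/(\delta l^3)}\le\delta\varepsilon .$$

Then $\mathsf{Rem}\le3\delta\varepsilon$, so the Cramér error is at most $\varepsilon$. The sample count has the form (6), with leading constant $(1+4\delta)/(1-3\delta)^2$. Dividing $\delta$ by a universal constant proves (6). For (7), require $\kappa\le\delta/\sqrt\chi$ and replace $(\mathsf V,\mathsf R)$ by $(\mathsf W,H\mathsf R)$ in the choice of $l$. The first logarithm comes only from $q$.

For (8), note that (4), (5) and (10) give

$$\mathsf R\le\mathsf V_0\le40H^2/\lambda,\qquad \mathsf V\le2\mathsf V_0+16\tau\mathsf R .$$

Let $u+f^K(s)$ be the categorical fixed point without function approximation, so that $f^K(s)=\mathbb E[Y(r)f^K(s')+\beta(r)\mid s]$. With $f=\theta^\star\phi-f^K$,

$$\mathbb E[e_\xi\mid s]=\big(f(s)-\mathbb E[Y(r)f(s')\mid s]\big)\phi(s)^\top .$$

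This has $L^2$ norm at most $2\varepsilon_{\rm app}$, and so (4) gives $\mathsf R\le16H^2\varepsilon_{\rm app}^2/\lambda$. Apply (6) with $\delta=1/2$ and accuracy $\varepsilon/\sqrt H$, and use (2) together with $x^{1/3}\le1+x$. ∎

## Appendix D Proof of the Markovian Lower Bound

We make each reward a constant plus a telescoping term. The constant determines the target. The telescoping term has zero asymptotic variance, but it hides the constant as long as the trajectory does not revisit a label.

**Dependence of the target on the reward.** Let $d=1$ and $\phi\equiv1$. By Lemma 1, $Y$ and $\beta$ are affine on some interval $\mathcal I=[r_0-a_0,r_0+a_0]\subset[0,1]$ with $a_0>0$. For $x\in\mathcal I$, put

$$\vartheta(x)=(I-Y(x))^{-1}\beta(x).$$

Lemma 1 gives $\iota\mathbf 1^\top\vartheta(x)=H(\frac12-x)$, so $D:=\|\vartheta'(r_0)\|>0$. Decrease $a_0$ until $\|\vartheta'(x)-\vartheta'(r_0)\|\le D/2$ on $\mathcal I$.

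Suppose that all rewards lie in $\mathcal I$ and have stationary mean $x$. Then $A=I-Y(x)$ and $b=\beta(x)$. Differentiating $(I-Y(x))\vartheta(x)=\beta(x)$ shows that

$$\theta^\star=\vartheta(x),\qquad G(\xi)=-(r-x)\,\vartheta'(x).\tag{17}$$

Set $R_0=a_0^2D^2$ and $a=\sqrt R/(3D)\le a_0/3$.

**The chain.** Let $L=2\lfloor\tau/440\rfloor$, so that $\tau/440\le L\le\tau/220$, and let $N=8n^2$. A state is a tuple $(i,j,\omega,k)$. It consists of labels $i,j\in\{1,\dots,N\}$, a block length $\omega\in\{L+1,\dots,2L\}$, and a position $0\le k<\omega$.

If $k<\omega-1$, the chain increases $k$ by one. Otherwise it starts a new block at $(j,j',\omega',0)$, where $j'$ and $\omega'$ are independent and uniform. This kernel is doubly stochastic, so the uniform law is stationary. There are at most $2L^2N^2\le n^6$ states.

To verify Assumption 1, start two copies at arbitrary states. They next begin a block at deterministic times $t_0,\tilde t_0\in[1,2L]$. Write $t_0-\tilde t_0=c_1+\dots+c_4$ with integers $|c_h|\le L/2$.

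Give both copies the same new labels. Couple their next four lengths by $\tilde\omega_h\equiv\omega_h+c_h\pmod L$, and use equal lengths afterwards. With probability at least $1/16$, we have $\tilde\omega_h=\omega_h+c_h$ for all four values of $h$. On that event the copies enter their fifth new block at the same time and in the same state, no later than time $10L$.

Any two rows of $P^{10L}$ are therefore within $15/16$ in total variation. Since $(15/16)^{22}<1/4$ and $220L\le\tau$, Assumption 1 holds.

**The rewards.** For $x\in[r_0,r_0+a]$ and $\zeta\in[-1,1]^N$, let the reward at $(i,j,\omega,k)$ be

$$r=x+\frac{aL}{\omega}(\zeta_j-\zeta_i).$$

Then $|r-x|\le2a$, so $r\in\mathcal I$. Every transition satisfies $r-x=\Psi(s')-\Psi(s)$, where

$$\Psi(i,j,\omega,k)=aL\Big(\zeta_i+\frac k\omega(\zeta_j-\zeta_i)\Big).$$

Hence the stationary mean reward is $x$ for every $\zeta$. By (17), the sums of $G(\xi_t)$ telescope, so $\mathsf V=0$. Also $\mathsf R\le(2a)^2(3D/2)^2=R$.

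**Two close mixtures.** Let $\Delta=a(L/n)^{3/2}/70$. Draw the coordinates of $\zeta$ independently from the density $p(y)=\cos^2(\pi y/2)$ on $[-1,1]$. Let $\mathbb P_0$ and $\mathbb P_1$ be the resulting data laws for $x=r_0$ and $x=r_0+\Delta$. Under both, the state sequence has the same law and is independent of $\zeta$.

The observed states meet $Q\le2+n/L\le3n/L$ blocks. Denote their full lengths by $\omega_1,\dots,\omega_Q$ and their successive labels by $i_0,\dots,i_Q$. Given the lengths and the initial position, the labels are independent and uniform. Since $Q+1\le2n$, a label repeats with probability at most $2n^2/N=1/4$.

Condition on a state sequence with no repeated label, and define

$$y_h=\zeta_{i_h}+\frac{x(\omega_1+\dots+\omega_h)}{aL},\qquad 0\le h\le Q .$$

The reward in block $h$ is $aL(y_h-y_{h-1})/\omega_h$. The rewards are thus a function of the independent variables $y_h$, and this function does not involve $x$. Changing $x$ by $\Delta$ leaves $y_0$ unchanged and shifts each other $y_h$ by at most $2Q\Delta/a$.

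Let $\mathsf d^2(p,\tilde p)=\int(\sqrt p-\sqrt{\tilde p})^2$ be the squared Hellinger distance. It is subadditive over products, and $\mathrm{TV}\le\mathsf d$. Since $\sqrt p$ is absolutely continuous on $\mathbb R$,

$$\mathsf d^2\big(p,p(\cdot-t)\big)\le t^2\int\big((\sqrt p)'\big)^2=\frac{\pi^2t^2}{4}.$$

The two conditional laws of the rewards therefore satisfy

$$\mathrm{TV}^2\le\frac{\pi^2Q^3\Delta^2}{a^2}\le\frac{27\pi^2}{4900}<\frac1{16}.$$

Adding the probability of a repeated label gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/2$.

The two targets do not depend on $\zeta$, and their Cramér distance is $\|\vartheta(r_0+\Delta)-\vartheta(r_0)\|\ge D\Delta/2$. By Lemma 3, every estimator has mean squared error at least

$$\frac{D^2\Delta^2}{32}=\frac{RL^3}{32\cdot9\cdot4900\,n^3}\gtrsim\frac{\tau^3R}{n^3}$$

under one of the mixtures. The supremum over the family is at least this large, which proves Theorem 4. ∎
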